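# The best diagonal perturbation of the full-spectrum bound for graph partitioning: a tight factor two for two parts and nonnegative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound of Anjos and Neto for graph partitioning with prescribed sizes uses all the eigenvalues and eigenvectors of the weighted adjacency matrix, whose diagonal may be perturbed. We ask what fraction of the minimum cut weight it certifies when this diagonal is chosen as well as possible. For two parts and nonnegative weights, the worst-case answer is exactly one half. The supremum over all diagonals is always at least half of the optimum, and unions of five cliques show that no larger constant is valid. For two parts and bipartite graphs, the supremum equals the optimum. For three or more parts, no positive fraction is guaranteed. We also analyze the diagonal proposed by Anjos and Neto. For two parts, its worst-case ratio is $\Theta(n)$ on nonnegatively weighted graphs with at most $n$ nodes, and $\Theta(\Delta^2)$ on unit-weight graphs of maximum degree at most $\Delta$.

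## 1. Introduction

Consider a simple graph $G=(V,E)$ on $V=[n]=\{1,\dots,n\}$ with real edge weights $w$, and positive integers $m_1,\dots,m_k$ with sum $n$. The graph partitioning problem asks for a partition of $V$ into subsets of these sizes that keeps as much weight as possible inside the subsets. We write $Z^*$ for this maximum.

We first fix some notation. The total weight of the edges inside $A\subseteq V$ is $w[A]$, and that of the edges joining two disjoint sets $A,B$ is $w[A,B]$. Thus
$$C^*=w[V]-Z^*$$
is the minimum weight cut by a feasible partition. A set $S\subseteq V$ has complement $\bar S$ and incidence vector $\chi_S$, and $\mathbf 1$ is the all-ones vector. The weighted adjacency matrix is $W$ and the Laplacian is $L=\mathrm{Diag}(W\mathbf 1)-W$. We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For $p\in[n-1]$ we put
$$b_p(W)=\min_{|S|=p}w[S,\bar S],$$
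so that $C^*=b_{m_1}(W)=b_{m_2}(W)$ when $k=2$.

Eigenvalue bounds for this problem go back to Donath and Hoffman [10], and so does the idea of improving them through the diagonal of $W$. Both were developed by Boppana [5] and by Rendl and Wolkowicz [14]. Ben-Ameur and Neto [3, 4] brought in the whole spectrum, together with the distances between binary vectors and spans of eigenvectors. See [17] for related estimates of duality gaps and [2] for the maximum $k$-cut problem. The version with prescribed sizes is due to Anjos and Neto.

To state it, let $r\ne1$ and let $u\in\mathbb R^n$ have zero sum. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W+\mathrm{Diag}(u)$, with orthonormal eigenvectors $\nu_1,\dots,\nu_n$. Let $d_{i,l}$ be the distance between the span of $\nu_1,\dots,\nu_l$ and the set $\{\mathbf 1+(r-1)\chi_S:|S|=m_i\}$.

**Theorem 1.1.** [1, Theorem 2.1 and Section 4] *We have $Z^*\le ub(u,r)$, where*
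$$ub(u,r)=\frac{1}{2(r-1)^2}\Big[\lambda_1n(k+r^2-1)-2w[V](2r+k-2)+\sum_{l\in[n-1]}(\lambda_{l+1}-\lambda_l)\sum_{i\in[k]}d_{i,l}^2\Big].\tag{1}$$

In [1], the vector $u$ is chosen to minimize $\lambda_1$, and the experiments show that this sometimes weakens the bound. This leads us to ask how strong (1) becomes when $u$ is optimized for the whole expression. That is, how does
$$lb^*=\sup_{u,r}\,\big(w[V]-ub(u,r)\big)$$
compare with $C^*$?

For the classical bounds, the corresponding question has a negative answer. On an even cycle, Boppana's bisection bound with its best diagonal equals $n\sin^2(\pi/n)$, whereas $C^*=2$. That bound coincides with a semidefinite relaxation (see [16]), and semidefinite relaxations of balanced cuts have unbounded integrality gaps even with triangle inequalities [9]. The guarantees of Guruswami and Sinop [13] depend on the size of higher Laplacian eigenvalues. For sparsest cut, sweeping along every eigenvector can lose a polynomial factor [12]. We know of no earlier multiplicative guarantee on $C^*$ for (1).

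We prove the following results.

* For $k=2$ and nonnegative weights, $C^*/2\le lb^*\le C^*$. The constant $1/2$ is best possible, even for bisections of unit-weight graphs.
* For $k=2$ and bipartite graphs, $lb^*=C^*$, whatever the signs of the weights.
* For every $k\ge3$, there are connected unit-weight instances on which $lb^*$ stays bounded while $C^*$ tends to infinity.
* For $k=2$, the diagonal of [1] loses a factor of at most $3n$ for nonnegative weights. For unit weights it loses at most $\Lambda^2/2$, where $\Lambda$ is the largest eigenvalue of $L$. The order of the first estimate and the constant in the second are best possible.

These results concern the strength of the bound. They do not give a polynomial-time approximation algorithm, since the distances are hard to compute in general [1, Section 3].

Section 2 rewrites (1) as an integral over spectral projectors. Section 3 treats the best diagonal for two subsets, and Section 4 treats three or more subsets. Section 5 is devoted to the diagonal of [1], and Section 6 concludes.

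## 2. Spectral bounds in integral form

Let $H$ be a symmetric matrix of order $n$ and let $s\in\mathbb R$. Denote by $P_s=P_s(H)$ the orthogonal projector onto the sum of the eigenspaces with eigenvalue at most $s$, and put $Q_s=I-P_s$. For $S\subseteq V$ and $p\in[n-1]$, define
$$c_s(S)=\chi_S^TP_s\chi_{\bar S},\qquad e_s(S)=\Big(\chi_S-\frac{|S|}{n}\mathbf 1\Big)^TP_s\mathbf 1,\qquad \beta_p(H)=\int_{\mathbb R}\min_{|S|=p}c_s(S)\,ds .$$
Both $c_s(S)$ and $e_s(S)$ are step functions of $s$ which vanish when $P_s\in\{0,I\}$. Note that
$$c_s(S)=-\chi_S^TQ_s\chi_{\bar S}=\|Q_s\chi_S\|^2-\chi_S^TQ_s\mathbf 1.\tag{2}$$

We call $H$ *admissible* if $H+W$ is diagonal. Such a matrix can be written uniquely as $\alpha I-W-\mathrm{Diag}(u)$, where $u$ has zero sum, and we set $lb(H,r)=w[V]-ub(u,r)$. Then $lb^*$ is the supremum of $lb(H,r)$ over all admissible $H$ and all $r\neq1$.

**Proposition 2.1.** *Let $H$ be admissible, $r\ne1$ and $\tau=(r+1)/(r-1)$. Then*
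$$lb(H,r)=\frac12\sum_{i\in[k]}\int_{\mathbb R}\min_{|S|=m_i}\big(c_s(S)-\tau e_s(S)\big)\,ds.\tag{3}$$
*Moreover, for every $S\subseteq V$,*
$$\int_{\mathbb R}c_s(S)\,ds=w[S,\bar S].\tag{4}$$

*Proof.* Adding a multiple of $I$ to $H$ only translates the integrands. We may therefore take $H=\lambda_1I-W-\mathrm{Diag}(u)$, whose eigenvalues are $\mu_l=\lambda_1-\lambda_l\ge0$. The integrands then vanish for $s<0$, and $\int_0^\infty Q_s\,ds=H$. With (2), this gives (4). It also gives
$$\int_0^\infty\mathbf 1^TQ_s\mathbf 1\,ds=\lambda_1n-2w[V].$$

For $s\in[\mu_l,\mu_{l+1})$, the number $d_{i,l}^2$ is the minimum of $\|Q_s(\mathbf 1+(r-1)\chi_S)\|^2$ over $|S|=m_i$. For such a set, $\chi_S^TQ_s\mathbf 1=\frac{m_i}{n}\mathbf 1^TQ_s\mathbf 1-e_s(S)$. Hence, by (2),
$$\begin{aligned}\|Q_s(\mathbf 1+(r-1)\chi_S)\|^2&=\mathbf 1^TQ_s\mathbf 1+(r^2-1)\chi_S^TQ_s\mathbf 1+(r-1)^2c_s(S)\\&=\Big(1+(r^2-1)\frac{m_i}{n}\Big)\mathbf 1^TQ_s\mathbf 1+(r-1)^2\big(c_s(S)-\tau e_s(S)\big).\end{aligned}$$
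Minimize over $S$, sum over $i$ and integrate over $s\ge0$. If $\Sigma$ denotes the sum of the integrals in (3), the double sum in (1) equals
$$-(k+r^2-1)(\lambda_1n-2w[V])-(r-1)^2\Sigma .$$
The bracket in (1) thus reduces to $(r-1)^2(2w[V]-\Sigma)$, which proves (3). ∎

A first consequence determines the best parameter $r$ for two subsets, in agreement with the experiments in [1].

**Corollary 2.2.** *For admissible $H$ we have $lb(H,-1)=\frac12\sum_i\beta_{m_i}(H)$. If $k=2$, then $lb(H,r)\le lb(H,-1)=\beta_{m_1}(H)$ for all $r\ne1$.*

*Proof.* The value $r=-1$ gives $\tau=0$. Let $k=2$, and for each $s$ let $S$ minimize $c_s$ among the sets of size $m_1$. Use $S$ and $\bar S$ in the two minima in (3). The claim follows from $c_s(\bar S)=c_s(S)$ and $e_s(\bar S)=-e_s(S)$. ∎

**Remark.** If $H$ is the Laplacian of a graph with nonnegative weights, then $P_s=0$ for $s<0$ and $Q_s\mathbf 1=0$ for $s\ge0$. Hence $e_s(S)=0$ for all $s$, and
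$$c_s(S)=0\quad(s<0),\qquad c_s(S)=\|Q_s\chi_S\|^2\quad(s\ge0).\tag{5}$$

We also need a continuity estimate that does not involve eigenvalue gaps. It rests on an identity that is standard in the perturbation theory of eigenspaces (see [8]).

**Lemma 2.3.** *For symmetric matrices $H,H'$ of order $n$, we have $|\beta_p(H)-\beta_p(H')|\le\frac{n^3}{2}\|H-H'\|$.*

*Proof.* Let $(\mu_i,\psi_i)$ and $(\mu'_j,\psi'_j)$ be orthonormal eigenpairs of $H$ and $H'$. Then
$$P_s(H)-P_s(H')=\sum_{i,j}\big(1_{\mu_i\le s}-1_{\mu'_j\le s}\big)\langle\psi_i,\psi'_j\rangle\,\psi_i\psi_j'^T .$$
It follows that
$$\int_{\mathbb R}\|P_s(H)-P_s(H')\|\,ds\le\sum_{i,j}|\mu_i-\mu'_j|\,|\langle\psi_i,\psi'_j\rangle|=\sum_{i,j}|\psi_i^T(H-H')\psi'_j|\le n^2\|H-H'\|.$$
Since $\|\chi_S\|\,\|\chi_{\bar S}\|\le n/2$ for every $S$, the lemma follows. ∎

## 3. On the best diagonal for two subsets

The goal of this section is our main result.

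**Theorem 3.1.** *Let $k=2$.*

1. *If the weights are nonnegative, then $lb^*\ge C^*/2$.*
2. *If $G$ is bipartite, with arbitrary real weights, then $lb^*=C^*$.*
3. *For every integer $p\ge2$ there is a unit-weight graph for which, with $m_1=m_2$, we have $C^*>0$ and*
$$lb^*\le\Big(\frac12+\frac9{p-1}\Big)C^*.$$

The first two parts are proved in Section 3.1, using a diagonal that splits the spectrum into two distant clusters. The third requires an estimate valid for all diagonals and is proved in Section 3.2.

### 3.1. Diagonals arising from a cut

Let $(A,B)$ be a partition of $V$, with no restriction on the sizes. Write $W=W_0+W_1$, where $W_1$ carries the edges between $A$ and $B$. Let $L_0$ be the Laplacian associated with $W_0$, and put
$$D=\mathrm{Diag}(\chi_B),\qquad H_T=L_0-W_1+TD,\qquad\omega=\|L_0\|+\|W_1\|.$$
The matrix $H_T$ is admissible for every $T$.

**Proposition 3.2.** *If $W_0$ has nonnegative entries and $T>\omega$, then for every $p\in[n-1]$,*
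$$\beta_p(H_T)\ge b_p(W_1)-\frac{3n^3\omega^2}{T}.$$

*Proof.* We compare $H_T$ with a rotation of $H^0=L_0+TD$. This is the device known in physics as the Schrieffer–Wolff transformation [15].

Let $\Gamma=(DW_1-W_1D)/T$ and write $[X,Y]=XY-YX$. The block decomposition along $(A,B)$ shows that
$$\Gamma^T=-\Gamma,\qquad\|\Gamma\|=\|W_1\|/T\le\omega/T,\qquad[\Gamma,D]=-W_1/T.$$
The matrix $U=e^\Gamma$ is orthogonal. For every matrix $X$, Taylor's formula applied to $t\mapsto e^{t\Gamma}Xe^{-t\Gamma}$ gives
$$\|UXU^T-X\|\le\frac{2\omega}{T}\|X\|,\qquad\|UXU^T-X-[\Gamma,X]\|\le\frac{2\omega^2}{T^2}\|X\|.\tag{6}$$

Set $H'=UH^0U^T$. Applying the first inequality to $L_0$ and the second to $TD$, we get $\|H'-H_T\|\le4\omega^2/T$. By Lemma 2.3,
$$\beta_p(H_T)\ge\beta_p(H')-2n^3\omega^2/T.\tag{7}$$

Let $c_s$ now refer to $H'$, whose projectors are $UP_s(H^0)U^T$. It vanishes outside $[0,T+\omega)$. We distinguish two ranges of $s$.

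First let $s\in[0,\omega)\cup[T,T+\omega)$. The matrix $H^0$ is the direct sum of a Laplacian on $A$ and a shifted Laplacian on $B$, both with nonnegative weights. By (5) applied to each block, $\chi_S^TP_s(H^0)\chi_{\bar S}\ge0$ for all $S$. The first inequality in (6) then gives $c_s(S)\ge-n\omega/T$. This range contributes at least $-2n\omega^2/T$ to $\beta_p(H')$.

Next let $s\in[\omega,T)$. Then $P_s(H^0)=I-D$. By (6), the projector $P_s(H')$ is within $2\omega^2/T^2$ of $I-D+W_1/T$. For $|S|=p$ we deduce
$$c_s(S)\ge\frac{b_p(W_1)}{T}-\frac{n\omega^2}{T^2}.$$
As $b_p(W_1)\le n\omega/2$, this range contributes at least $b_p(W_1)-\frac32n\omega^2/T$.

Adding the two contributions and using (7), we obtain the result, because $\frac72n\le n^3$ for $n\ge2$. ∎

*Proof of Theorem 3.1, parts 1 and 2.* If $G$ is bipartite, let $(A,B)$ be a bipartition. Then $W_0=0$ and $W_1=W$. Letting $T\to\infty$ in Proposition 3.2 and using Corollary 2.2, we get $lb^*\ge C^*$. Theorem 1.1 gives the reverse inequality.

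For nonnegative weights, let $(A,B)$ be a maximum cut. We use Erdős's classical switching argument (see, e.g., [18]). Moving all the nodes of a set $S$ to the opposite side changes the weight of the cut by $\chi_S^T(W_0-W_1)\chi_{\bar S}$, which must be nonpositive. Hence $\chi_S^TW_1\chi_{\bar S}\ge\frac12w[S,\bar S]$ for every $S$, and
$$b_p(W_1)\ge\tfrac12b_p(W)\quad\text{for all }p.\tag{8}$$
Letting $T\to\infty$ gives $lb^*\ge C^*/2$. ∎

**Remark.** The diagonal does not depend on the prescribed sizes. It is obtained from one maximum cut problem, while the method of [1, Section 3.2] already solves a constrained maximum cut problem for each distance. For $k=2$ and a bipartite graph with integer weights, any $T>\max\{\omega,3n^3\omega^2\}$ gives $\lceil lb(H_T,-1)\rceil=C^*$.

### 3.2. No diagonal improves on the factor two

Our example combines two ways of completing a bisection. The first removes one node from a large clique, and it keeps the integrand of $\beta_{n/2}$ at most one. The second removes $p$ nodes from a clique of order $N$, at cost $p(N-p)$. The next lemma shows that, for $p$ much smaller than $N$, at most about half of this cost can be collected outside a window of length $2N$.

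**Lemma 3.3.** *Let $H$ be admissible for the complete graph $K_N$ with unit weights, and let $1\le p\le N/2$. There are sets $S^-,S^+$ of size $p$ and a real number $\sigma$ such that*
$$\int_{-\infty}^{\sigma-N}c_s(S^+)\,ds+\int_{\sigma+N}^{\infty}c_s(S^-)\,ds\le p\Big(1+\frac pN\Big)\Big(\frac N2+4p\Big).\tag{9}$$

*Proof.* Write $H=\mathrm{Diag}(h)-\mathbf 1\mathbf 1^T$ and order the nodes so that $h_1\le\dots\le h_N$. Let $S^-$ consist of the first $p$ nodes, $S^+$ of the last $p$ nodes, and $R$ of the others. Define $\sigma$ and $\delta\ge0$ by
$$h_p=\sigma-\delta,\qquad h_{N-p+1}=\sigma+\delta.$$

Let $(\mu_j,\psi_j)$ be orthonormal eigenpairs of $H$ and put $\alpha_j=\langle\mathbf 1,\psi_j\rangle$, so that $\sum_j\alpha_j^2=N$. The eigenvalue equation reads $(h_v-\mu_j)\psi_j(v)=\alpha_j$. If $h_v\ne\mu_j$ for all $v\in S$, it follows that
$$\langle\chi_S,\psi_j\rangle=\alpha_jf_j(S),\qquad\langle\chi_{\bar S},\psi_j\rangle=\alpha_j(1-f_j(S)),\qquad\text{where }f_j(S)=\sum_{v\in S}\frac1{h_v-\mu_j}.\tag{10}$$

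If $\mu_j\le\sigma-N$, then $0<f_j(S^+)\le p/(|\mu_j-\sigma|+\delta)$. So for $s\le\sigma-N$,
$$c_s(S^+)=\sum_{\mu_j\le s}\alpha_j^2f_j(S^+)\big(1-f_j(S^+)\big)\le p\sum_{\mu_j\le s}\frac{\alpha_j^2}{|\mu_j-\sigma|+\delta}.$$

If $\mu_j\ge\sigma+N$, then $0<-f_j(S^-)\le p/(|\mu_j-\sigma|+\delta)\le p/N$. So for $s\ge\sigma+N$, by (2),
$$c_s(S^-)=-\sum_{\mu_j>s}\alpha_j^2f_j(S^-)\big(1-f_j(S^-)\big)\le p\Big(1+\frac pN\Big)\sum_{\mu_j>s}\frac{\alpha_j^2}{|\mu_j-\sigma|+\delta}.$$

After integration, the left-hand side of (9) is at most $p(1+p/N)\sum_j\alpha_j^2\theta_j$, where
$$\theta_j=\frac{|\mu_j-\sigma|-N}{|\mu_j-\sigma|+\delta}\quad\text{if }|\mu_j-\sigma|>N,\qquad\theta_j=0\quad\text{otherwise}.$$
We always have $\theta_j\le1$. Moreover $\theta_j\le1/2$ unless $j$ belongs to
$$F=\{j:|\mu_j-\sigma|>\delta+2N\}.$$

For $j\in F$ and $v\in R$ we have $|h_v-\mu_j|>2N$, so $|f_j(R)|\le1/2$. By (10), $|\alpha_j|\le2|\langle\chi_{\bar R},\psi_j\rangle|$. Bessel's inequality gives
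$$\sum_{j\in F}\alpha_j^2\le4|\bar R|=8p.$$
Therefore $\sum_j\alpha_j^2\theta_j\le N/2+4p$, as required. ∎

*Proof of Theorem 3.1, part 3.* Put $N=p^2$ and $t=p^3$. Let $G$ be the disjoint union of five cliques with
$$|X_0|=N,\quad|X_1|=t+N-p+1,\quad|X_2|=t+N,\quad|X_3|=t+N+p+1,\quad|X_4|=t.$$
Then $n/2=2t+2N+1$. The unions of two large cliques have the following sizes.

| $\{i,j\}$ | $\{1,2\}$ | $\{3,4\}$ | $\{1,3\}$ | $\{2,4\}$ | $\{2,3\}$ | $\{1,4\}$ |
|---|---|---|---|---|---|---|
| $\lvert X_i\cup X_j\rvert-n/2$ | $-p$ | $-N+p$ | $1$ | $-N-1$ | $p$ | $-N-p$ |

We first compute $C^*$. A bisection that splits one of $X_1,\dots,X_4$ cuts at least $t-1\ge p(N-p)$ edges. Any three of these cliques have more than $n/2$ nodes in total, so every other bisection has two of them on each side. Each side must then be completed with between $0$ and $N$ nodes of $X_0$. By the table, one side consists of $X_1$, $X_2$ and $p$ nodes of $X_0$. Hence
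$$C^*=p(N-p)=p^3-p^2.$$

Now let $H$ be any admissible matrix. It is block diagonal along the cliques, and so is every $P_s$. Thus $c_s(S)$ is a sum of contributions from the cliques that $S$ splits.

For $v\in X_1$, the set $S_v=(X_1\cup X_3)\setminus\{v\}$ has size $n/2$. Averaging over $v$, we get for every $s$
$$\min_{|S|=n/2}c_s(S)\le\frac1{|X_1|}\sum_{v\in X_1}c_s(S_v)=\frac1{|X_1|}\Big(\chi_{X_1}^TP_s\chi_{X_1}-\sum_{v\in X_1}(P_s)_{vv}\Big)\le1.\tag{11}$$

Apply Lemma 3.3 to the block of $H$ indexed by $X_0$. To bound the integrand of $\beta_{n/2}(H)$, use the set $X_1\cup X_2\cup S^+$ for $s<\sigma-N$, the set $X_1\cup X_2\cup S^-$ for $s>\sigma+N$, and (11) in between. This gives
$$\beta_{n/2}(H)\le2p^2+(p+1)\Big(\frac{p^2}2+4p\Big)=\frac{C^*}2+7p^2+4p\le\Big(\frac12+\frac9{p-1}\Big)C^*.$$
By Corollary 2.2, the same estimate holds for $lb(H,r)$ for every $r\neq1$. ∎

**Remark.** The constant $1/2$ remains optimal for connected weighted graphs. Give weight $\varepsilon>0$ to every missing edge in this example. Then $C^*$ does not decrease, and by Lemma 2.3 the value $lb^*$ increases by at most $n^4\varepsilon/2$.

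## 4. Partitions into three or more subsets

For nonnegative weights and any $k$, Corollary 2.2, Proposition 3.2 and (8) give
$$lb^*\ge\frac14\sum_{i\in[k]}b_{m_i}(W).$$
This is half of the isoperimetric lower bound $\frac12\sum_ib_{m_i}(W)$ on $C^*$. When $k\ge3$, however, sets with small boundary need not fit together into a partition. No choice of the parameters compensates for this.

**Theorem 4.1.** *For all integers $k\ge3$ and $q\ge1$ there is a connected unit-weight graph for which, with $m_1=\dots=m_k$, we have $C^*\ge q$ and $lb^*\le k+11$.*

*Proof.* We encode an edge-colouring problem in the sizes of cliques, as is done for bin packing in [7]. The Petersen graph is cubic and has no proper 3-edge-colouring. It has six perfect matchings, and each of its fifteen edges lies in two of them.

Label its nodes $0,\dots,9$ and put $p=q\sum_{a=0}^94^a$. Take a clique of order $q(4^a+4^b)$ for each of its edges $ab$, and $k-3$ further cliques of order $p$. Connect these $k+12$ cliques with $k+11$ additional edges. The resulting graph has $n=kp$ nodes.

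By uniqueness of expansions in base 4, a family of cliques of the first kind has total order $p$ if and only if it corresponds to a perfect matching. A uniform $k$-partition splitting no clique would therefore give a proper 3-edge-colouring of the Petersen graph. Hence some clique is split, and $C^*\ge5q-1\ge q$.

Choose a random set $S$ of size $p$ as follows. Each of the $k-3$ further cliques is chosen with probability $1/k$. Each of the six unions given by perfect matchings is chosen with probability $1/(2k)$. Every node then belongs to $S$ with probability $1/k$, so $\mathbb E\,e_s(S)=0$ for every admissible $H$ and every $s$.

Only additional edges can be cut by $S$, each with probability at most $2/k$. Bounding each minimum in (3) by an expectation and using (4), we obtain
$$lb(H,r)\le\frac k2\,\mathbb E\,w[S,\bar S]\le k+11 .\qquad∎$$

## 5. The diagonal minimizing the largest eigenvalue

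Throughout this section the weights are nonnegative. In that case, the semidefinite program used in [1, Section 4] to choose the diagonal has an explicit solution.

**Proposition 5.1.** *For nonnegative weights, there is a unique zero-sum vector $u$ minimizing the largest eigenvalue of $W+\mathrm{Diag}(u)$. It corresponds to the admissible matrix $L$, and for every $r\ne1$,*
$$lb(L,r)=\frac12\sum_{i\in[k]}\beta_{m_i}(L),\qquad\beta_p(L)=\int_0^\infty\min_{|S|=p}\|Q_s\chi_S\|^2\,ds.$$

*Proof.* The Rayleigh quotient of $\mathbf 1$ gives $\lambda_1\ge2w[V]/n$. Equality forces $\mathbf 1$ to be an eigenvector, that is, $W+\mathrm{Diag}(u)=\frac{2w[V]}nI-L$. This matrix attains equality because $L$ is positive semidefinite. The formulas follow from (3) and (5). ∎

This explains why the two columns for the perturbed bound in [1, Table 1] agree on all unit-weight instances. From now on we write $lb_L$ for $lb(L,r)$, and the projectors are those of $L$.

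### 5.1. Two guarantees

**Theorem 5.2.** *Assume that the weights are nonnegative and not all zero. Let $p\in[n-1]$ and let $\Lambda$ be the largest eigenvalue of $L$.*

1. *We have $\beta_p(L)\ge b_p(W)/(3n)$.*
2. *If every nonzero weight is at least one, then $\beta_p(L)\ge2b_p(W)/\Lambda^2$.*

*Proof.* Write $b=b_p(W)$, which we may assume positive. Let $|S|=p$ and $x=\chi_S$.

For part 1, let $0\le s\le4b/n$, and put $y=P_sx$ and $z=Q_sx$. Since $L\mathbf 1=0$,
$$y^TLy\le s\,\|x-\tfrac12\mathbf 1\|^2=sn/4.$$
Every edge $ij$ cut by $S$ satisfies $|y_i-y_j|\ge1-|z_i-z_j|\ge1-\sqrt2\|z\|$. These edges have total weight at least $b$, so $1-\sqrt2\|z\|\le\sqrt{sn/(4b)}$. Consequently,
$$\beta_p(L)\ge\frac12\int_0^{4b/n}\Big(1-\sqrt{\frac{sn}{4b}}\Big)^2ds=\frac b{3n}.$$

For part 2, observe that $|(Lx)_v|$ is the total weight of the cut edges at $v$. It is either zero or at least one, and thus
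$$\|Lx\|^2\ge\sum_v|(Lx)_v|=2x^TLx.$$
Let $0\le s\le2$. The quantity $\mu(\mu-s)$ is nonpositive for $\mu\in[0,s]$ and at most $\Lambda^2$ for $\mu\in[0,\Lambda]$. Hence
$$(2-s)b\le x^TL(L-sI)x\le\Lambda^2\|Q_sx\|^2.$$
Minimizing over $S$ and integrating over $[0,2]$ gives the claim. ∎

With unit weights and maximum degree $\Delta$, we have $\Lambda\le2\Delta$. This yields a guarantee that does not depend on the order of the graph.

**Corollary 5.3.** *For $k=2$ and unit weights, $C^*\le\frac12\Lambda^2\,lb_L\le2\Delta^2\,lb_L$.*

### 5.2. Sharpness of the guarantees

We first show that a loss of order $n$ does occur. The example is regular, so it applies equally to the bound without perturbation.

**Proposition 5.4.** *For every $q\ge2$ there is a $q$-regular unit-weight graph on $4q+2$ nodes for which, with $k=2$ and $m_1=m_2$, we have $C^*=q$ and $lb_L\le2$.*

*Proof.* The graph has three components. Two are copies of $K_{q+1}$. The third consists of two copies $Y,Y'$ of $K_q$ joined by a perfect matching. Each component is $q$-edge-connected, and no union of components has $2q+1$ nodes. Hence $C^*\ge q$, with equality for the set $S_1$ formed by $Y$ and one copy of $K_{q+1}$.

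The vector $\chi_Y-\chi_{Y'}$ is an eigenvector of $L$ with eigenvalue 2, so $Q_s\chi_{S_1}=0$ for $s\ge2$. The set $S_2$ formed by $Y\cup Y'$ and one further node has size $2q+1$ and satisfies $\|Q_s\chi_{S_2}\|\le1$ for $s\ge0$. Thus $lb_L\le2$. ∎

On these graphs, Theorem 3.1 gives $lb^*\ge q/2$. Changing the diagonal therefore improves both versions of the bound tested in [1] by a factor of order $n$.

To show that the constant in Corollary 5.3 is optimal, we use the following consequence of Friedman's theorem [11] (see also [6]). For every even $d\ge4$ and every sufficiently large order, there is a simple $d$-regular graph of that order whose adjacency eigenvalues, apart from one equal to $d$, lie in $[-2\sqrt d,2\sqrt d]$. We call such a graph a *block*.

**Proposition 5.5.** *For every odd $\ell\ge5$ there is a unit-weight graph of maximum degree $\Delta=4\ell+1$ such that, with $k=2$ and $m_1=m_2$, we have $C^*>0$ and, as $\ell\to\infty$,*
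$$\Lambda=(1+o(1))\Delta,\qquad lb_L\le(2+o(1))\,C^*/\Lambda^2.$$

*Proof.* Put $d=4\ell$ and $\gamma=d-2\sqrt d\ge2\ell$. Choose $h$ so that blocks of every order at least $h$ exist. Let $J$ be the set of odd integers in $[\ell,\ell^3]$, and put $f=1+\sum_{j\in J}j$. The graph has the following components:

* for each $j\in J$, two blocks $Y_j,Y'_j$ of order $jh$, joined by a matching of $\ell h$ edges;
* $f$ *small* blocks of order $2h$.

Then $n/2=(2f-1)h$, while every component has order divisible by $2h$. Also $\Delta=d+1\le\Lambda\le d+2\sqrt d+2$.

We first show that $C^*=\ell h$. Let $|S|=n/2$, let $S'$ be the union of the blocks having more than half of their nodes in $S$, and put $\delta=|S\,\triangle\,S'|$. The second smallest Laplacian eigenvalue of a block $X$ is at least $\gamma$. So $S$ cuts at least $\gamma|X\cap S|\,|X\setminus S|/|X|$ edges in $X$, and at least $\gamma\delta/2\ge\ell\delta$ edges inside the blocks altogether.

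If $S'$ is a union of components, then $\delta\ge h$. Otherwise $S'$ separates some $Y_j$ from $Y'_j$, and $S$ also cuts at least $\ell h-\delta$ matching edges. In both cases $S$ cuts at least $\ell h$ edges. Equality holds for the set $S_j$ formed by $Y_j$ and $(2f-1-j)/2$ small blocks.

We next bound $\|Q_s\chi_{S_j}\|$. The vector $x=\frac12(\chi_{Y_j}-\chi_{Y'_j})$ differs from $\chi_{S_j}$ by an element of $\ker L$. It satisfies
$$\|x\|^2=jh/2,\qquad x^TLx=C^*,\qquad\|Lx\|^2=2C^*.$$
Its Rayleigh quotient is thus $s_j=2\ell/j\le2$, and $\|(L-s_jI)x\|^2=(2-s_j)C^*$.

On the component $Y_j\cup Y'_j$, the second smallest Laplacian eigenvalue is at most $s_j$. The third is at least $\gamma$, since adding the matching decreases no eigenvalue. Hence
$$\|Q_s\chi_{S_j}\|^2\le\frac{(2-s_j)C^*}{(\gamma-2)^2}\qquad\text{for }s\ge s_j.\tag{12}$$

We now bound the integrand of $lb_L$ on three ranges.

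* For $s\ge2$, it is zero by (12) with $j=\ell$.
* For $s\in[2/\ell^2,2]$, some $s_j$ lies in $[s-4/\ell,s]$. By (12), the integrand is at most $(2-s+4/\ell)C^*/(\gamma-2)^2$.
* For $s\in[0,2/\ell^2]$, take the set $S_0$ formed by $f-1$ small blocks and half of the remaining one. The squared distance from $\chi_{S_0}$ to $\ker L$ is $h/2$, so the integrand is at most $h/2$.

Altogether,
$$lb_L\le\Big(\frac{2+8/\ell}{(\gamma-2)^2}+\frac1{\ell^3}\Big)C^*=(2+o(1))\frac{C^*}{\Lambda^2}.\qquad∎$$

In particular, for $k=2$, the worst ratio $C^*/lb_L$ over unit-weight graphs of maximum degree at most $\Delta$ lies between $(\frac12-o(1))\Delta^2$ and $2\Delta^2$.

## 6. Conclusion

For two parts and nonnegative weights, the worst-case strength of the full-spectrum bound depends sharply on its diagonal. Minimizing the largest eigenvalue can lose a factor of order $n$, whereas optimizing the whole bound loses a factor of exactly two in the worst case. For three or more parts, no diagonal and no value of $r$ gives a constant-factor guarantee.

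Two questions remain open. Our diagonal comes from a maximum cut, and we do not know whether one with a constant-factor guarantee can be found in polynomial time. We also do not know whether the factor two can be lowered by allowing perturbations of the form $a\mathbf 1^T+\mathbf 1a^T$, which the size constraints make available.
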